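\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bgam}{\boldsymbol{\gamma}}
\newcommand{\ovX}{\overline{X}}
\newcommand{\ovO}{\overline{\Omega}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exm}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Convex Relaxations of Expected-Value Functions:\\ A Proof from the Definition of Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

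\begin{abstract}
This article revisits a theorem of Shao and Scott, which supplies finitely computable convex and concave relaxations of a nonconvex expected-value function and shows that they converge at second order. The original proof rests on the multivariate Jensen inequality and on the continuity of convex functions. Here, the full theorem is proved, with the same constant, from the definition of convexity and one identity for two independent samples. The segment joining the samples is intersected with a coordinate hyperplane, and a reweighting of the intersection points preserves the mean while removing one dimension. No separation theorem, continuity property, or limiting argument is used, and the relaxations are never integrated.
\end{abstract}

\section{Introduction}
This article gives an elementary proof of the main theorem of Shao and Scott \cite{SS}, which concerns functions $F(\x)\equiv\E[f(\x,\bom)]$ with a nonconvex integrand $f$. Minimizing $F$ by spatial branch-and-bound calls for guaranteed bounds on each box $X$ of decisions, although $F$ seldom has a closed form. Shao and Scott divide the range of $\bom$ into boxes, relax $f$ on each, evaluate the relaxations at the conditional means of $\bom$, and average the results. They prove that this gives convex and concave relaxations of $F$ \cite[Theorem 4.4]{SS} and that, for suitably fine partitions, the gap between the two is quadratic in the width of $X$ \cite[Theorem 5.4]{SS}. Their construction extends the partitioned Jensen bounds of convex stochastic programming (see \cite{MS}), and it was carried over to optimal control in \cite{SRS}.

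The substantial step in this theorem is the inequality on a single box. In \cite{SS}, the relaxations are first argued to have expected values, using the continuity of convex functions at interior points, and the multivariate Jensen inequality is then quoted from \cite{Perlman}. The usual way to prove that inequality in this setting is to show that the conditional mean is an interior point, obtain a subgradient there from a separation theorem, and integrate. Approximation by finite convex combinations avoids separation, but it needs a passage to the limit and a continuity property at the mean.

A more economical route is due to Klebanov \cite[Theorem 3.4 and Remark 3.7]{Klebanov}; see also \cite{Timpanaro}. It applies one classical fact to the graph of the integrand: a convex subset of $\R^d$ contains the mean of any integrable random vector with values in it. All of the difficulty then lies in that fact, which Klebanov quotes from \cite[Theorem 10.2.6]{Dudley}. Its standard proof, also found in \cite{BT}, has two ingredients: the supporting hyperplane theorem and a reduction of dimension.

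We follow Klebanov's route and remove the first ingredient. The dimension can be reduced along \emph{any} hyperplane through the mean, so there is no need to find a supporting one. The reduction uses two familiar devices. Pairing points of opposite sign to cancel a coordinate is the step of Fourier--Motzkin elimination \cite{Schrijver}. The weights given to the pairs are those that express a centered law on the line as a mixture of two-point laws, as in the Skorokhod embedding \cite{Kallenberg}; see \cite{Pinelis,Domansky} for related decompositions. Our contribution is to use these weights as the induction step, an argument for which we know no earlier source. The saving is in this step and its prerequisites. The summation over boxes and the estimate of the gap were already short, and they are the same as in \cite{SS}.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and hypotheses. Validity is proved in Section \ref{sec:relax} and the convergence rate in Section \ref{sec:conv}. Section \ref{sec:nonuniform} treats transformed random variables, and Section \ref{sec:concl} reviews what the proof has used.

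\section{Preliminaries}
\label{sec:prelim}
An \emph{interval} in $\R^n$ is a compact box $S=[\mathbf{s}^L,\mathbf{s}^U]$, and its \emph{width} $w(S)$ is its greatest side length. We write $\I\overline{S}$ for the family of intervals contained in a set $\overline{S}$. For an event $A$, the symbol $\E[V;A]$ stands for $\E[V\mathbf{1}_A]$. The following terminology is that of \cite{SS}, adapted there from \cite{BM}.

\begin{definition}
A convex function $h_S^{cv}$ and a concave function $h_S^{cc}$ on an interval $S$, both real-valued, are \emph{relaxations of $h$ on $S$} if $h_S^{cv}\le h\le h_S^{cc}$ there. One such pair for each $S\in\I\overline{S}$ forms a \emph{scheme of relaxations} in $\overline{S}$. The scheme has \emph{second-order pointwise convergence with constant $\tau$} if $h_S^{cc}-h_S^{cv}\le\tau w(S)^2$ on $S$ for every $S\in\I\overline{S}$.
\end{definition}

\section{Problem Statement}
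\label{sec:problem}
Fix a compact set $\ovX\subset\R^{n_x}$, an interval $\ovO\subset\R^{n_\omega}$, and a random vector $\bom$ in $\ovO$ that has a density. Let $f:\ovX\times\ovO\to\R$ be such that $f(\x,\bom)$ is integrable for each $\x\in\ovX$, and put $F(\x)\equiv\E[f(\x,\bom)]$.

\begin{assumption}
\label{as:scheme}
We are given a scheme of relaxations $(f^{cv}_{X\times\Omega},f^{cc}_{X\times\Omega})$ for $f$ in $\ovX\times\ovO$.
\end{assumption}

The task is to turn this scheme into one for $F$ while retaining second-order convergence. Neither $f$ nor its relaxations are assumed to be continuous.

\section{Validity of the Relaxations}
\label{sec:relax}
We begin with the classical fact mentioned in the introduction. The set $C$ below need not be closed, or even measurable.

\begin{lemma}
\label{lem:mean}
Let $Z$ be an integrable random vector, on any probability space, whose values lie in a convex set $C\subset\R^d$. Then $\E[Z]\in C$.
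\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Translate so that $\E[Z]=0$. Let $a$ be the first coordinate of $Z$, and let $H\equiv\{0\}\times\R^{d-1}$. If $a=0$ almost surely, discard a null event and apply the induction hypothesis to $C\cap H$. Otherwise,
\[
c\equiv\E[a;\,a>0]=\E[-a;\,a\le0]>0.
\]
Let $Z'$ be an independent copy of $Z$ on the product space, with first coordinate $a'$. On the event $A\equiv\{a>0\ge a'\}$, the segment from $Z$ to $Z'$ meets $H$ at
\[
Y\equiv\frac{aZ'-a'Z}{a-a'}\in C\cap H.
\]
For each of $\varphi(z)=1$, $\varphi(z)=\|z\|$, and $\varphi(z)=z$, independence gives
\begin{equation}
\label{eq:identity}
\E[a\varphi(Z')-a'\varphi(Z);\,A]
=c\,\E[\varphi(Z);\,a\le0]+c\,\E[\varphi(Z);\,a>0]
=c\,\E[\varphi(Z)].
\end{equation}
The first choice shows that $(a-a')/c$ is a probability density on $A$. Under this density, $Y$ is integrable by the second choice and the triangle inequality, and it has mean zero by the third. The induction hypothesis, applied to $Y$, gives $0\in C\cap H$.
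\end{proof}

\begin{definition}
An \emph{interval partition} $\cP=\{\Omega_i\}$ of $\ovO$ is a finite family of intervals with disjoint interiors and union $\ovO$. We write $p_i\equiv\mathbb{P}(\bom\in\Omega_i)$ and, when $p_i>0$, $\m_i\equiv\E[\bom\mid\bom\in\Omega_i]$. Indices with $p_i=0$ are omitted throughout.
\end{definition}

The first half of the main result now follows, with both bounds obtained at once.

\begin{theorem}[{\cite[Theorem 4.4]{SS}}]
\label{thm:valid}
For every $X\in\I\ovX$ and every interval partition $\cP$ of $\ovO$, the functions
\begin{equation}
\label{eq:relax}
F^{cv}_{X\times\cP}(\x)\equiv\sum_i p_i\,f^{cv}_{X\times\Omega_i}(\x,\m_i),
\qquad
F^{cc}_{X\times\cP}(\x)\equiv\sum_i p_i\,f^{cc}_{X\times\Omega_i}(\x,\m_i)
\end{equation}
are relaxations of $F$ on $X$.
\end{theorem}

\begin{proof}
Fix $\x\in X$. The region between the two relaxations,
\[
C_i\equiv\{(\bv,r)\in\Omega_i\times\R:\ f^{cv}_{X\times\Omega_i}(\x,\bv)\le r\le f^{cc}_{X\times\Omega_i}(\x,\bv)\},
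\]
is convex, and it contains $(\bom,f(\x,\bom))$ on the event $\bom\in\Omega_i$. Applying Lemma \ref{lem:mean} conditionally on this event gives $\m_i\in\Omega_i$ and
\[
f^{cv}_{X\times\Omega_i}(\x,\m_i)\le\E[f(\x,\bom)\mid\bom\in\Omega_i]\le f^{cc}_{X\times\Omega_i}(\x,\m_i).
\]
Multiply by $p_i$ and sum. The middle terms add up to $F(\x)$, because the overlaps of the $\Omega_i$ lie in their faces and so have probability zero. Finally, $p_i>0$ and $\m_i$ do not depend on $\x$, so the first sum in \eqref{eq:relax} is convex and the second is concave.
\end{proof}

The next example shows what one reduction step does to an expected value.

\begin{exm}
Let $\omega$ be uniform on $\ovO=[-1,1]$. Eliminating the first coordinate of $(\omega,f(\x,\omega))$ gives
\[
F(\x)=\int_0^1\!\!\int_0^1\frac{s\,f(\x,-t)+t\,f(\x,s)}{s+t}\;(s+t)\,ds\,dt,
\]
where $s+t$ is a probability density on the unit square. The fraction is the height at $0$ of a chord of the graph of $f(\x,\cdot)$. For $\x\in X$, every such height lies between $f^{cv}_{X\times\ovO}(\x,0)$ and $f^{cc}_{X\times\ovO}(\x,0)$, and hence so does their average $F(\x)$. \qed
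\end{exm}

\section{Convergence}
\label{sec:conv}
For the second half of the main result, the given scheme must converge, and the partition must be refined as $X$ shrinks.

\begin{assumption}
\label{as:conv}
The scheme in Assumption \ref{as:scheme} has second-order pointwise convergence with constant $\tau\ge0$.
\end{assumption}

\begin{definition}
\label{def:Phi}
Fix $K>0$. For each $X\in\I\ovX$ of positive width, choose any interval partition $\Phi(X)=\{\Omega_i\}$ of $\ovO$ with
\begin{equation}
\label{eq:K}
\sum_i p_i\,w(\Omega_i)^2\le K\,w(X)^2,
\end{equation}
and put $\mathcal{F}^{cv}_X\equiv F^{cv}_{X\times\Phi(X)}$ and $\mathcal{F}^{cc}_X\equiv F^{cc}_{X\times\Phi(X)}$. If $X$ is a single point, put $\mathcal{F}^{cv}_X\equiv\mathcal{F}^{cc}_X\equiv F$ on $X$.
\end{definition}

\begin{remark}
Any grid of mesh at most $\sqrt{K}\,w(X)$ satisfies \eqref{eq:K}. Single points are not treated separately in \cite{SS}, but no finite partition satisfies \eqref{eq:K} when $w(X)=0$, since an interval of positive probability has positive width. The convention above is the only one compatible with second-order convergence. Finitely computable bounds at a point are still provided by Theorem \ref{thm:valid}.
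\end{remark}

\begin{theorem}[{\cite[Theorem 5.4]{SS}}]
\label{thm:conv}
The pairs $(\mathcal{F}^{cv}_X,\mathcal{F}^{cc}_X)$ form a scheme of relaxations for $F$ in $\ovX$ that has second-order pointwise convergence with constant $\tau(1+K)$.
\end{theorem}

\begin{proof}
There is nothing to prove when $w(X)=0$. Otherwise, validity is Theorem \ref{thm:valid}. Since $\m_i\in\Omega_i$, Assumption \ref{as:conv} applies to \eqref{eq:relax} term by term, and on $X$ we obtain
\[
0\le\mathcal{F}^{cc}_X-\mathcal{F}^{cv}_X
\le\tau\sum_i p_i\,w(X\times\Omega_i)^2
\le\tau\Big[w(X)^2+\sum_i p_i\,w(\Omega_i)^2\Big]
\le\tau(1+K)\,w(X)^2.\qedhere
\]
\end{proof}

Only the last inequality uses \eqref{eq:K}. The ones before it hold for every $X$ and every partition, which recovers \cite[Lemma 5.2]{SS}.

\section{Transformed Random Variables}
\label{sec:nonuniform}
When $p_i$ and $\m_i$ are hard to compute, Shao and Scott write $\bom=\psi(\bgam)$, where $\bgam$ has a more convenient density on an interval $\overline{\Gamma}$, and work with $\hat f(\x,\bgam)\equiv f(\x,\psi(\bgam))$. They verify that $F(\x)=\E[\hat f(\x,\bgam)]$ by the change-of-variables theorem \cite[Theorem 6.4]{SS}. That calculation can be omitted, because $f(\x,\bom)$ and $\hat f(\x,\bgam)$ are the same random variable. Thus Theorems \ref{thm:valid} and \ref{thm:conv} apply with partitions of $\overline{\Gamma}$ whenever $\hat f$ satisfies Assumptions \ref{as:scheme} and \ref{as:conv} in $\ovX\times\overline{\Gamma}$, whether or not $\psi$ is invertible.

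\section{Conclusions}
\label{sec:concl}
We have proved the validity and second-order convergence of the Shao--Scott relaxations under the original hypotheses and with the original constant. From convexity, the proof needs only the definitions of convex sets and functions. From probability, it needs only the basic rules for expectations, including the product rule for independent variables in \eqref{eq:identity}. This identity takes the place of the supporting hyperplane theorem. Since the relaxations serve only to describe the convex sets $C_i$, their continuity and integrability never have to be examined, and neither does the position of $\m_i$ relative to the boundary of $\Omega_i$.

\end{document}
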